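\documentclass[1p,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Bounded normal property, acuteness and linear regularity for an arbitrary system of convex sets in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear regularity of a system of closed convex sets is known to be equivalent to CHIP together with a uniform normal property of the tangent cones, provided that the system is finite or depends lower semicontinuously on a compact parameter. We prove that, in every Banach space, CHIP can be replaced by a strict inequality that involves no uniformity. In a Hilbert space it only asks that each nonzero normal to the intersection make an acute angle with some normal to one of the sets. At the same time the normal property is weakened to a bounded version, and the assumptions on the index set are removed by using tangent cones at nearby points. The formula for the best constant is retained. We also show that two other relaxations of CHIP are admissible exactly in reflexive spaces and exactly in finite-dimensional spaces, respectively, and that the criterion fails in every incomplete normed space.
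\end{abstract}

\begin{keyword}
normality\sep CHIP\sep Jameson property\sep linear regularity

\MSC{41A65, 46B10, 52A05, 90C25}
\end{keyword}

\end{frontmatter}

\section{Introduction}
A system $\{A_i:i\in I\}$ of closed convex sets with nonempty intersection $A$ is linearly regular if the distance to $A$ is bounded by a constant multiple of the supremum of the distances to the sets $A_i$. This property governs the convergence rate of projection algorithms \cite{BB} and is closely tied to error bounds and constraint qualifications \cite{BBL,BD,NY}. The aim of this paper is to find out how little has to be required of tangent and normal cones in order to obtain linear regularity.

The known criteria have two ingredients. One is the conical hull intersection property (CHIP) of Chui, Deutsch and Ward \cite{CDW}, that is, the equality $T(A,x)=\bigcap_{i\in I}T(A_i,x)$. The other is Jameson's normal property \cite{J}, or its dual form $(G)$, imposed on the cones at $x$ with a constant independent of $x\in A$. Bauschke, Borwein and Li \cite{BBL} related these notions in Euclidean spaces. For finitely many sets, their conjunction was shown to characterize linear regularity by Ng and Yang \cite{NY}, by Bakan, Deutsch and Li \cite{BDL} and by Burke and Deng \cite{BD}. Hu \cite{Hu} split the error bound property of a convex inequality in the same way, into a constraint qualification and a bound on the end set of the subdifferential (see also \cite{LMY}).

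For infinite systems, Li, Ng and Pong \cite{LNP} gave a normal cone criterion when $I$ is a compact metric space and $i\mapsto A_i$ is lower semicontinuous. Under these two assumptions, Wei and He \cite[Theorem 5.5]{WH} proved that linear regularity holds if and only if the system has the CHIP and the cones $\{T(A_i,x):i\in I\}$ have the normal property with one constant for all $x\in A$. They also gave the equivalent forms in which the normal property is replaced by the extended Jameson property or by linear regularity of the tangent cones. Criteria of this type have been carried over to subsmooth sets \cite{ZN,ZWY} and, more recently, to convex-composite sets \cite{WTY}. These extensions enlarge the class of sets, but they keep the CHIP or a stronger condition. To use them one must show that the normals to the sets $A_i$ generate \emph{every} normal to $A$.

We show that far less is needed. Let $M(x)$ be the weak$^*$-closure of $\sum_{i\in I}N(A_i,x)$. The CHIP says that $d(x^*,M(x))=0$ for all $x^*\in N(A,x)$, whereas $d(x^*,M(x))\le\|x^*\|$ is always true. Our main result, Theorem \ref{main}, improves \cite[Theorem 5.5]{WH} in three ways at once. First, the CHIP is replaced by
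\begin{equation}\label{intro}
d(x^*,M(x))<\|x^*\|\quad\forall x\in A,\ \forall x^*\in N(A,x)\setminus\{0\},
\end{equation}
with no uniformity in $x$ or in $x^*$. Second, the normal property is replaced by a bounded normal property, in which no linear rate is required. Third, the index set is arbitrary. In this generality the cones have to be taken at points near $x$ as well (Remark \ref{nearby}); in the setting of \cite{WH} this changes nothing. As far as we know, the first improvement is new even for two sets in a Euclidean space. It rests on Theorem \ref{rigid}, according to which a lower semicontinuous enlargement of the tangent cone mapping is either trivial or, at some point, as far from trivial as the norm allows.

Section 2 contains notation and two standard lemmas. Section 3 deals with normal properties of the tangent cones of an arbitrary system. Theorem \ref{rigid} is proved in Section 4. In Section 5 we characterize linear regularity and its bounded and local versions, and then identify the spaces in which other relaxations of the CHIP are possible (Theorems \ref{finite} and \ref{spaces}).

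\section{Preliminaries}
Unless otherwise stated, $X$ is a real Banach space with dual $X^*$. We write $B_X$ and $B_{X^*}$ for the closed unit balls and $B(x,r)$ for the open ball, with $B(x,+\infty):=X$. The polar of a convex cone $K\subset X$ is $K^\circ:=\{x^*\in X^*:\langle x^*,h\rangle\le0\ \forall h\in K\}$. The tangent and normal cones to a closed convex set $C$ at $x\in C$ are $T(C,x):=\overline{\rm cone}(C-x)$ and $N(C,x):=T(C,x)^\circ$. A sum of infinitely many cones means the set of all finite sums of their elements.

The following formulas are standard (see \cite{Z}).

\begin{lem}\label{std}
Let $C$ be a closed convex set, $x\in C$, and let $K$ be a closed convex cone. Then, for $h\in X$ and $x^*\in X^*$:

{\rm(a)} $d(x+th,C)/t$ decreases to $d(h,T(C,x))$ as $t\downarrow0$;

{\rm(b)} $d(h,K)=\max\{\langle y^*,h\rangle:y^*\in K^\circ\cap B_{X^*}\}$;

{\rm(c)} $d(x^*,K^\circ)=\sup\{\langle x^*,v\rangle:v\in K\cap B_X\}$.
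\end{lem}

The next lemma is the known approximate projection theorem (cf. \cite{NY,ZN}). We include its short proof.

\begin{lem}\label{proj}
Let $C$ be a nonempty closed convex set, $y\notin C$ and $\beta\in(0,1)$. Then there are $z\in C$ and $z^*\in N(C,z)$ such that $\|z^*\|=1$ and
\[
\beta\|y-z\|\le\langle z^*,y-z\rangle\le d(y,C).
\]
\end{lem}
\begin{proof}
Take $\varepsilon\in(0,1)$ with $(1-\varepsilon)/(1+\varepsilon)\ge\beta$. By Ekeland's variational principle, some $z\in C$ minimizes $c\mapsto\|y-c\|+\varepsilon\|c-z\|$ over $C$. The convex sum rule gives $u^*\in X^*$ and $v^*\in N(C,z)$ with $\|u^*\|=1$, $\langle u^*,y-z\rangle=\|y-z\|$ and $\|u^*-v^*\|\le\varepsilon$. Then $z^*:=v^*/\|v^*\|$ satisfies the first inequality. The second holds because $\langle z^*,y-z\rangle\le\langle z^*,y-c\rangle\le\|y-c\|$ for $c\in C$.
\end{proof}

A mapping $F$ from a topological space $P$ to the nonempty subsets of $X$ is \emph{lower semicontinuous} if $d(y,F(p))\to0$ as $p\to p_0$ whenever $y\in F(p_0)$. Equivalently, $p\mapsto d(y,F(p))$ is upper semicontinuous for every $y\in X$.

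From now on, $I$ is any nonempty set and $\{A_i:i\in I\}$, called \emph{the system}, consists of closed convex subsets of $X$ with $A:=\bigcap_{i\in I}A_i\neq\emptyset$. We put
\[
f(y):=\sup_{i\in I}d(y,A_i)\quad\forall y\in X.
\]
This function is convex, $1$-Lipschitz and nonnegative, and its zero set is $A$. We call the system \emph{compact} if $I$ is a countably compact topological space and $i\mapsto A_i$ is lower semicontinuous. Finite systems and the systems of \cite[Theorem 5.5]{WH} are compact.

\section{Normal properties of tangent cones}
In this section we attach tangential and normal objects to an arbitrary system, show that they are the usual ones for a compact system, and introduce the bounded normal property.

\begin{defi}\label{objects}
For $x\in A$ and $h\in X$, let
\begin{align*}
\tau(x,h)&:=\inf_{r>0}\,\sup\big\{d(h,T(A_i,y)):i\in I,\ y\in A_i\cap B(x,r)\big\},\\
S(x)&:=\bigcap_{r>0}\overline{\rm co}^{w^*}\Big(\bigcup\big\{N(A_i,y)\cap B_{X^*}:i\in I,\ y\in A_i\cap B(x,r)\big\}\Big),\\
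D(x)&:=\{h\in X:\tau(x,h)=0\},\qquad M(x):=\overline{\rm cone}^{w^*}S(x).
\end{align*}
\end{defi}

The use of nearby points goes back to Valadier's formula for the subdifferential of a supremum \cite{V} (see also \cite{CHL}). The following proposition is a version of that formula for distance functions.

\begin{pro}\label{deriv}
Let $x\in A$ and $h\in X$.

{\rm(a)} $\tau(x,h)=\inf_{t>0}f(x+th)/t=f'(x;h)$.

{\rm(b)} $S(x)=\partial f(x)$, the support function of $S(x)$ is $\tau(x,\cdot)$, and $M(x)=D(x)^\circ$.

{\rm(c)} $\tau(\cdot,h)$ is upper semicontinuous on $A$, and $D(x)$ is a closed convex cone with
\begin{equation}\label{sandwich}
T(A,x)\subset D(x)\subset\bigcap_{i\in I}T(A_i,x).
\end{equation}
\end{pro}
\begin{proof}
(a) The second equality holds since $f$ is convex and $f(x)=0$. For $y\in A_i\cap B(x,r)$ and $t>0$, Lemma \ref{std}(a) gives
\[
d(h,T(A_i,y))\le\frac{d(y+th,A_i)}{t}\le\frac{f(x+th)+r}{t}.
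\]
Hence $\tau(x,h)\le f'(x;h)$. For the converse we may assume that $f'(x;h)>0$. Let $0<c<f'(x;h)$, $\beta\in(0,1)$ and $t>0$. There is $i\in I$ with $d(x+th,A_i)>ct$. Since $x\in A_i$, Lemma \ref{proj} provides $y\in A_i$ and a unit functional $y^*\in N(A_i,y)$ such that
\[
\beta ct\le\beta\|x+th-y\|\le\langle y^*,x+th-y\rangle\le t\langle y^*,h\rangle.
\]
Thus $d(h,T(A_i,y))\ge\langle y^*,h\rangle\ge\beta c$ and $\|y-x\|\le(1+1/\beta)t\|h\|$. As $t$ is arbitrary, $\tau(x,h)\ge\beta c$. Now let $\beta\uparrow1$ and $c\uparrow f'(x;h)$.

(b) By Lemma \ref{std}(b), for each $r$ the supremum in the definition of $\tau(x,\cdot)$ is the support function of the corresponding set in the definition of $S(x)$. Hence $x^*\in S(x)$ if and only if $x^*\le\tau(x,\cdot)=f'(x;\cdot)$, that is, $x^*\in\partial f(x)$. Since $f$ is continuous, $f'(x;\cdot)$ is the support function of $\partial f(x)$. The bipolar theorem then gives $M(x)=D(x)^\circ$.

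(c) By (a), $\tau(\cdot,h)$ is an infimum of continuous functions on $A$, and $\tau(x,\cdot)$ is a nonnegative continuous sublinear function vanishing on $A-x$. The second inclusion in \eqref{sandwich} follows by taking $y=x$ in Definition \ref{objects}.
\end{proof}

\begin{pro}\label{compact}
If the system is compact, then for all $x\in A$ and $h\in X$,
\begin{equation}\label{usual}
\begin{aligned}
\tau(x,h)&=\sup_{i\in I}d(h,T(A_i,x)),& D(x)&=\bigcap_{i\in I}T(A_i,x),\\
S(x)&=\overline{\rm co}^{w^*}\Big(\bigcup_{i\in I}\big(N(A_i,x)\cap B_{X^*}\big)\Big),& M(x)&=\overline{\sum_{i\in I}N(A_i,x)}^{w^*}.
\end{aligned}
\end{equation}
\end{pro}
\begin{proof}
Let $c<\tau(x,h)$. The sets $I_n:=\{i\in I:n\,d(x+h/n,A_i)\ge c\}$ are nonempty by Proposition \ref{deriv}(a), closed by semicontinuity, and decreasing by Lemma \ref{std}(a). So they have a common element $i$, and $d(h,T(A_i,x))\ge c$. This proves the nontrivial inequality in the first formula. The other formulas follow from it by Proposition \ref{deriv}(b) and Lemma \ref{std}(b).
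\end{proof}

\begin{defi}\label{normal}
Let $x\in A$, $\eta>0$ and $E\subset A$.

(i) The system has \emph{property $(N_\eta)$ at $x$} if $\{h:\tau(x,h)<\eta\}\subset D(x)+B_X$.

(ii) The system has \emph{property $(G_\eta)$ at $x$} if $M(x)\cap\eta B_{X^*}\subset S(x)$.

(iii) $\gamma(x):=\inf\{\gamma>0:d(h,D(x))\le\gamma\tau(x,h)\ \forall h\in X\}$, where $\inf\emptyset:=+\infty$.

(iv) The system has the \emph{bounded normal property on $E$} if for every $\varepsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{bnp}
z\in E,\ \ h\in B_X,\ \ \tau(z,h)<\delta\quad\Longrightarrow\quad d(h,D(z))\le\varepsilon.
\end{equation}
\end{defi}

\begin{rem}\label{translate}
For a compact system, (i)--(iii) are the notions that occur in \cite[Theorem 5.5]{WH}. By \eqref{usual}, $(N_\eta)$ is the normal property
$\bigcap_i(T(A_i,x)+\eta B_X)\subset\big(\bigcap_iT(A_i,x)\big)+B_X$, up to an arbitrarily small change of $\eta$. Property $(G_\eta)$ is the extended Jameson property of $\{N(A_i,x):i\in I\}$ (see the proof of \cite[Theorem 4.3]{WH}), and $\gamma(x)$ is the linear regularity constant of $\{T(A_i,x):i\in I\}$.
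\end{rem}

\begin{pro}\label{equiv}
For $x\in A$ and $\eta>0$, each of the properties $(N_\eta)$ and $(G_\eta)$ at $x$ is equivalent to $\gamma(x)\le1/\eta$. If $\sup_{x\in E}\gamma(x)<+\infty$, then the system has the bounded normal property on $E$.
\end{pro}
\begin{proof}
The inequality $\gamma(x)\le1/\eta$ means that $\eta\,d(\cdot,D(x))\le\tau(x,\cdot)$, and this implies $(N_\eta)$. Conversely, if $(N_\eta)$ holds and $s>\tau(x,h)$, then $\eta h/s\in D(x)+B_X$, so $\eta\,d(h,D(x))\le s$. Further, $\eta\,d(\cdot,D(x))$ and $\tau(x,\cdot)$ are the support functions of the weak$^*$-closed convex sets $M(x)\cap\eta B_{X^*}$ and $S(x)$. This gives the equivalence with $(G_\eta)$. Finally, if $\gamma(\cdot)\le1/\eta$ on $E$, then \eqref{bnp} holds with $\delta=\eta\varepsilon$.
\end{proof}

The last implication cannot be reversed.

\begin{exam}\label{cone}
In $\mathbb R^3$, let $A_1:=\{(a,b,c):a\ge0,\ c\ge0,\ b^2\le ac\}$ and $A_2:=\mathbb R^2\times\{0\}$. Then $A$ is the ray generated by $(1,0,0)$. In finite dimensions, the bounded normal property holds on every singleton by compactness of $B_X$. Here only two pairs of tangent cones occur, one at $0$ and one on $A\setminus\{0\}$, so the property holds on $A$. On the other hand, $h=(1,s,0)$ satisfies $d(h,D(0))=|s|$ and $\tau(0,h)\le s^2$. Hence $\gamma(0)=+\infty$.
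\end{exam}

The following consequence of the bounded normal property links it to the next section.

\begin{pro}\label{lsc}
If the system has the bounded normal property on $E$, then $x\mapsto D(x)$ is lower semicontinuous on $E$.
\end{pro}
\begin{proof}
Let $x\in E$, $h\in D(x)$ and $\varepsilon>0$. Since the values of $D$ are cones, we may assume that $\|h\|\le1$. Take $\delta$ as in \eqref{bnp}. As $\tau(x,h)=0$, Proposition \ref{deriv}(c) gives $\tau(z,h)<\delta$ for all $z\in E$ near $x$. For these $z$ we have $d(h,D(z))\le\varepsilon$.
\end{proof}

\section{Lower semicontinuous enlargements of the tangent cone}
This section concerns a single nonempty closed convex set $A$. Let $U\subset X$ be open, and let $F$ be a lower semicontinuous mapping on $A\cap U$ whose values are closed convex cones satisfying
\begin{equation}\label{enlarge}
T(A,x)\subset F(x)\quad\forall x\in A\cap U.
\end{equation}
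We show that if this inclusion is strict at one point, by however little, then at some point a unit normal to $A$ is at distance one from $F(x)^\circ$.

The main tool is the next lemma. It turns a direction of $F$ that is not tangent to $A$ into a direction of $F$ that is almost normal to $A$ at a nearby point. When this step is repeated, the directions need not converge, and the normals might tend weak$^*$ to zero. The last estimate of the lemma rules out the second possibility, and this will be enough.

\begin{lem}\label{step}
Let $x\in A\cap U$ and $h\in F(x)$ satisfy $\|h\|=1$ and $\rho:=d(h,T(A,x))>0$. Let $\varepsilon\in(0,1)$ and $r>0$. Then there are $\hat x\in A\cap U$, unit vectors $\hat h\in F(\hat x)$ and $\hat x^*\in N(A,\hat x)$, and numbers $\lambda\ge\rho$ and $\hat r\in(0,\varepsilon)$ such that

{\rm(a)} $\hat x+\hat rB_X\subset U\cap B(x,r)$;

{\rm(b)} $\langle\hat x^*,\hat h\rangle\ge1-\varepsilon$;

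{\rm(c)} for all $z\in A\cap(\hat x+\hat rB_X)$ and $z^*\in N(A,z)\cap B_{X^*}$,
\[
d(\hat h,F(z))\le\varepsilon\quad\text{and}\quad\langle z^*,h\rangle\ge\lambda\big(\langle z^*,\hat h\rangle-\varepsilon\big).
\]
\end{lem}
\begin{proof}
For $t>0$ we have $t\rho\le d(x+th,A)\le t$ by Lemma \ref{std}(a). Apply Lemma \ref{proj} to $A$ and $x+th$ with $\beta:=1-\varepsilon/2$. It gives $\hat x\in A$ and a unit functional $\hat x^*\in N(A,\hat x)$, both depending on $t$. Put
\[
\lambda:=\frac{\|x+th-\hat x\|}{t},\qquad u:=\frac{x+th-\hat x}{\|x+th-\hat x\|}.
\]
Then $\rho\le\lambda\le1/\beta\le2$, $\|\hat x-x\|\le3t$, $\langle\hat x^*,u\rangle\ge1-\varepsilon/2$ and
\begin{equation}\label{identity}
\lambda u=h+\frac{x-\hat x}{t}.
\end{equation}
Using the lower semicontinuity of $F$ at $x$, fix $t$ so small that $\hat x\in U\cap B(x,r)$ and $d(h,F(\hat x))<\rho\varepsilon/4$.

The vector $(x-\hat x)/t$ lies in $T(A,\hat x)$, hence in the convex cone $F(\hat x)$. Therefore \eqref{identity} yields
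\[
d(u,F(\hat x))\le\frac{d(h,F(\hat x))}{\lambda}<\frac\varepsilon4.
\]
Choose $v\in F(\hat x)$ with $\|u-v\|<\varepsilon/4$ and let $\hat h:=v/\|v\|$. Then $\|\hat h-u\|<\varepsilon/2$, and (b) follows.

By the lower semicontinuity of $F$ at $\hat x$, there is a positive $\hat r<\min\{\varepsilon,\lambda t\varepsilon/2\}$ for which (a) and the first inequality in (c) hold. Let $z$ and $z^*$ be as in (c). Since $x\in A$,
\[
\langle z^*,x-\hat x\rangle=\langle z^*,x-z\rangle+\langle z^*,z-\hat x\rangle\le\hat r\le\frac{\lambda t\varepsilon}{2}.
\]
Together with \eqref{identity}, this gives
\[
\langle z^*,h\rangle\ge\lambda\langle z^*,u\rangle-\frac{\lambda\varepsilon}{2}\ge\lambda\big(\langle z^*,\hat h\rangle-\varepsilon\big).\qedhere
\]
\end{proof}

\begin{them}\label{rigid}
Let $A$ be a closed convex subset of a Banach space $X$, let $U\subset X$ be open, and let $F$ be a lower semicontinuous mapping on $A\cap U$ whose values are closed convex cones satisfying \eqref{enlarge}. Then either $F(x)=T(A,x)$ for all $x\in A\cap U$, or there are $x\in A\cap U$ and $x^*\in N(A,x)$ such that
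\begin{equation}\label{one}
d(x^*,F(x)^\circ)=\|x^*\|=1.
\end{equation}
\end{them}
\begin{proof}
Suppose that there are $x_0\in A\cap U$ and a unit vector $h_0\in F(x_0)\setminus T(A,x_0)$. Let $r_0:=1$ and $\varepsilon_k:=2^{-k-1}$. For $k=1,2,\dots$, apply Lemma \ref{step} with $(x,h,\varepsilon,r)=(x_{k-1},h_{k-1},\varepsilon_k,r_{k-1})$, and denote the resulting objects by $x_k,h_k,x_k^*,\lambda_k,r_k$. The construction can be continued because
\[
d(h_k,T(A,x_k))\ge\langle x_k^*,h_k\rangle\ge1-\varepsilon_k>0\quad\forall k\ge1.
\]
The same inequality shows that $\lambda_{k+1}\ge1-\varepsilon_k$ for $k\ge1$.

The balls $x_k+r_kB_X$, $k\ge1$, are nested, lie in $U$ and have radii tending to zero. Hence $(x_k)$ converges to a point $x\in A\cap U$ that belongs to all of them. By Lemma \ref{step}(c),
\begin{equation}\label{close}
d(h_k,F(x))\le\varepsilon_k\quad\forall k\ge1.
\end{equation}

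We claim that
\begin{equation}\label{memory}
\langle x_m^*,h_k\rangle\ge1-3\varepsilon_k\quad\text{whenever }1\le k\le m.
\end{equation}
Fix $m$ and use downward induction on $k$. The case $k=m$ follows from Lemma \ref{step}(b). Let $k<m$ and assume \eqref{memory} for $k+1$. Since $x_m\in A\cap(x_{k+1}+r_{k+1}B_X)$, Lemma \ref{step}(c) gives
\begin{align*}
\langle x_m^*,h_k\rangle&\ge\lambda_{k+1}\big(\langle x_m^*,h_{k+1}\rangle-\varepsilon_{k+1}\big)\ge\lambda_{k+1}(1-4\varepsilon_{k+1})\\
&\ge(1-\varepsilon_k)(1-2\varepsilon_k)\ge1-3\varepsilon_k.
\end{align*}
This proves the claim.

Let $x^*\in B_{X^*}$ be a weak$^*$ cluster point of $(x_m^*)$. For $a\in A$ we have $\langle x_m^*,a-x\rangle\le\|x_m-x\|\to0$, so $x^*\in N(A,x)$. By \eqref{memory}, $\langle x^*,h_k\rangle\ge1-3\varepsilon_k$ for every $k\ge1$. If $y^*\in F(x)^\circ$, then $\langle y^*,h_k\rangle\le\varepsilon_k\|y^*\|$ by \eqref{close}, and therefore
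\[
\|x^*-y^*\|\ge\langle x^*-y^*,h_k\rangle\ge1-(3+\|y^*\|)\varepsilon_k.
\]
Letting $k\to\infty$, we obtain $1\le d(x^*,F(x)^\circ)\le\|x^*\|\le1$.
\end{proof}

\section{CHIP, acuteness and linear regularity}
We now return to the system $\{A_i:i\in I\}$. Recall that it has the \emph{CHIP} at $x\in A$ if $T(A,x)=\bigcap_{i\in I}T(A_i,x)$. We consider three weaker conditions.

\begin{defi}\label{acute}
(i) The system is \emph{acute} at $x\in A$ if $d(x^*,M(x))<\|x^*\|$ for every $x^*\in N(A,x)\setminus\{0\}$.

(ii) The system is \emph{primally acute} at $x\in A$ if $d(h,T(A,x))<\|h\|$ for every $h\in D(x)\setminus\{0\}$.

(iii) The system has a \emph{tangential representation} if $A=\bigcap_{x\in A}(x+D(x))$.

\noindent When no point is mentioned in (i) or (ii), the property is required at every point of $A$.
\end{defi}

\begin{pro}\label{compare}
{\rm(a)} The CHIP at $x$ implies $D(x)=T(A,x)$, and this equality implies acuteness at $x$. If the equality holds for all $x\in A$, then the system has a tangential representation.

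{\rm(b)} Acuteness at $x$ implies primal acuteness at $x$. The converse holds if $X$ is reflexive.

{\rm(c)} A compact system in a Hilbert space is acute at $x$ if and only if for every $u\in N(A,x)\setminus\{0\}$ there are $i\in I$ and $v\in N(A_i,x)$ with $\langle u,v\rangle>0$.
\end{pro}
\begin{proof}
(a) The first implication follows from \eqref{sandwich} and the second from $M(x)=D(x)^\circ$. If $y\notin A$, Lemma \ref{proj} gives $z\in A$ with $y-z\notin T(A,z)$, which proves the last assertion.

(b) Suppose that $h\in D(x)$ and $d(h,T(A,x))=\|h\|=1$. By Lemma \ref{std}(b), $\langle x^*,h\rangle=1$ for some unit $x^*\in N(A,x)$. Then $d(x^*,M(x))=1$ by Lemma \ref{std}(c). Conversely, let $X$ be reflexive and let $x^*\in N(A,x)$ satisfy $d(x^*,M(x))=\|x^*\|=1$. By Lemma \ref{std}(c) and the weak compactness of $D(x)\cap B_X$, we have $\langle x^*,h\rangle=1$ for some $h\in D(x)\cap B_X$. Thus $d(h,T(A,x))=\|h\|=1$.

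(c) In a Hilbert space, $d(u,M(x))=\|u\|$ means that $0$ is the projection of $u$ onto $M(x)$, that is, $\langle u,v\rangle\le0$ for all $v\in M(x)$. Now use \eqref{usual}.
\end{proof}

Acuteness at every point does not imply the CHIP, even for two sets in $\mathbb R^3$.

\begin{exam}\label{noCHIP}
Define a nonnegative convex function on $\mathbb R^2$ by
\[
\varphi(a,b):=\max\Big\{-b,\ \max_{0\le t\le1}t\big((1+2t)|a|-t^2-b\big)\Big\}.
\]
Let $A_1$ be its epigraph and $A_2:=\mathbb R^2\times\{0\}$. Then $A=C\times\{0\}$ with $C=\{(a,b):b\ge g(a)\}$, where $g(a)=|a|+a^2$ for $|a|\le1$ and $g(a)=3|a|-1$ otherwise. For $p\in C$ we have $D((p,0))=\{v:\varphi'(p;v)=0\}\times\{0\}$.

The CHIP is clear when $p\in{\rm int}\,C$. Let $p=(a,g(a))$ with $a\ne0$. The term with $t=\min\{|a|,1\}$ gives an affine minorant of $\varphi$ whose zero set is the tangent line to $C$ at $p$, so the CHIP holds at $(p,0)$ too. At the origin, the inner maximum is at most $(3|a|+|b|)^{3/2}$, whence $\varphi'(0;(a,b))=\max\{-b,0\}$. Thus
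\[
D(0)=\{(a,b,0):b\ge0\}\ne\{(a,b,0):b\ge|a|\}=T(A,0).
\]
However, $N(A,0)=\{(a,b,c):b\le-|a|\}$ meets $D(0)$ only at $0$, so the system is acute. Note also that each $\partial\varphi(p)$, $p\in C$, is a point or a segment. Hence the cones $T(A_i,x)$ are polyhedral and $\gamma(x)<+\infty$ for every $x\in A$.
\end{exam}

\begin{defi}
The system is \emph{linearly regular on} $V\subset X$ \emph{with constant} $\gamma>0$ if
\[
d(y,A)\le\gamma\sup_{i\in I}d(y,A_i)\quad\forall y\in V.
\]
It is \emph{linearly regular} if this holds with $V=X$ for some $\gamma$, and $\gamma(A_i:i\in I)$ denotes the infimum of such $\gamma$. It is \emph{boundedly linearly regular} if it is linearly regular on each bounded set.
\end{defi}

We first record the usual necessary condition (cf. \cite{BD,NY}).

\begin{lem}\label{nec}
If the system is linearly regular on an open set $U$ with constant $\gamma$, then $D(x)=T(A,x)$ and $\gamma(x)\le\gamma$ for all $x\in A\cap U$.
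\end{lem}
\begin{proof}
Divide $d(x+th,A)\le\gamma f(x+th)$ by $t$ and let $t\downarrow0$. This gives $d(h,T(A,x))\le\gamma\tau(x,h)$ for all $h\in X$. Both assertions now follow from \eqref{sandwich}.
\end{proof}

The next theorem is the converse under the weak hypotheses. Its first step uses Theorem \ref{rigid}; the remaining step is the standard approximate projection argument.

\begin{them}\label{local}
Let $\bar x\in A$, $R\in(0,+\infty]$ and $E:=A\cap B(\bar x,R)$. Suppose that the system is acute at every point of $E$ and has the bounded normal property on $E$. Then $D(x)=T(A,x)$ for all $x\in E$, and the system is linearly regular on $B(\bar x,R/2)$. Any real $\gamma>0$ with $\gamma\ge\sup_{x\in E}\gamma(x)$ can be taken as the constant.
\end{them}
\begin{proof}
By Propositions \ref{deriv}(c) and \ref{lsc}, Theorem \ref{rigid} applies to $F=D$ and $U=B(\bar x,R)$. Since $D(x)^\circ=M(x)$, acuteness excludes \eqref{one}. Hence $D(x)=T(A,x)$ on $E$.

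Let $y\in B(\bar x,R/2)\setminus A$. Take $\beta\in(1/2,1)$ so close to $1$ that $(1+1/\beta)\|y-\bar x\|<R$, and let $z$ and $z^*$ be given by Lemma \ref{proj} for $C=A$. Since $\|y-z\|\le\|y-\bar x\|/\beta$, we have $z\in E$. The unit vector $h:=(y-z)/\|y-z\|$ satisfies
\begin{equation}\label{beta}
d(h,D(z))=d(h,T(A,z))\ge\langle z^*,h\rangle\ge\beta>\tfrac12.
\end{equation}
Moreover, by Proposition \ref{deriv}(a),
\begin{equation}\label{growth}
f(y)\ge\|y-z\|\,\tau(z,h)\ge d(y,A)\,\tau(z,h).
\end{equation}
Let $\delta$ correspond to $\varepsilon=1/2$ in \eqref{bnp}. Then \eqref{beta} forces $\tau(z,h)\ge\delta$, and \eqref{growth} gives linear regularity on $B(\bar x,R/2)$ with constant $1/\delta$. If $\gamma(\cdot)\le\gamma$ on $E$, then \eqref{beta} gives $\tau(z,h)\ge\beta/\gamma$. Hence $\beta\,d(y,A)\le\gamma f(y)$, and we let $\beta\uparrow1$.
\end{proof}

We can now state the main result. No topology on $I$ is involved.

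\begin{them}\label{main}
Let $\{A_i:i\in I\}$ be an arbitrary system of closed convex sets in a Banach space, with nonempty intersection $A$. The following statements are equivalent:

{\rm(i)} the system is linearly regular;

{\rm(ii)} the system is acute and has the bounded normal property on $A$;

{\rm(iii)} the system is acute and, for some $\eta>0$, has property $(N_\eta)$ at every $x\in A$;

{\rm(iv)} the system is acute and, for some $\eta>0$, has property $(G_\eta)$ at every $x\in A$;

{\rm(v)} the system is acute and $\sup_{x\in A}\gamma(x)<+\infty$.

\noindent Moreover, every acute system satisfies
\begin{equation}\label{constant}
\gamma(A_i:i\in I)=\sup_{x\in A}\gamma(x)\quad\text{in }[0,+\infty].
\end{equation}
\end{them}
\begin{proof}
Lemma \ref{nec} and Proposition \ref{compare}(a) give (i)$\Rightarrow$(v) and the inequality ``$\ge$'' in \eqref{constant}. Proposition \ref{equiv} gives (iii)$\Leftrightarrow$(iv)$\Leftrightarrow$(v)$\Rightarrow$(ii). Theorem \ref{local} with $R=+\infty$ gives (ii)$\Rightarrow$(i). If the system is acute and the right side of \eqref{constant} is finite, then (ii) holds, and the last assertion of Theorem \ref{local} gives ``$\le$''.
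\end{proof}

The same argument with $R<+\infty$ yields the bounded and local versions.

\begin{coro}
{\rm(a)} The system is boundedly linearly regular if and only if it is acute and has the bounded normal property on every bounded subset of $A$.

{\rm(b)} The system is linearly regular on some neighborhood of $\bar x\in A$ if and only if, for some $R>0$, it is acute at each point of $A\cap B(\bar x,R)$ and has the bounded normal property on this set.
\end{coro}

By Proposition \ref{compact}, the criterion for a compact system involves only the ordinary cones at points of $A$.

\begin{coro}\label{compactcor}
Let $I$ be countably compact and let $i\mapsto A_i$ be lower semicontinuous. Then the system is linearly regular if and only if both of the following conditions hold:

{\rm(a)} for every $x\in A$ and $x^*\in N(A,x)\setminus\{0\}$ there is $y^*\in\overline{\sum_{i\in I}N(A_i,x)}^{w^*}$ with $\|x^*-y^*\|<\|x^*\|$;

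{\rm(b)} for every $\varepsilon>0$ there is $\delta>0$ such that
\[
B_X\cap\bigcap_{i\in I}\big(T(A_i,x)+\delta B_X\big)\subset\Big(\bigcap_{i\in I}T(A_i,x)\Big)+\varepsilon B_X\quad\forall x\in A.
\]
In this case the system has the CHIP and satisfies {\rm(iii)--(v)} of Theorem \ref{main}.
\end{coro}

\begin{rem}
In view of Remark \ref{translate}, Corollary \ref{compactcor} contains \cite[Theorem 5.5]{WH}. Each of its two conditions is strictly weaker than its counterpart there, by Examples \ref{noCHIP} and \ref{cone}. Neither can be omitted. Two externally tangent discs in the plane satisfy (b) and are not linearly regular. The system of Example \ref{noCHIP} satisfies (a) and has $\gamma(x)<+\infty$ at each point, but it lacks the CHIP and so is not linearly regular.
\end{rem}

\begin{rem}\label{nearby}
For arbitrary systems, no criterion can be stated in terms of $A$ and the cones $T(A_i,x)$, $x\in A$, alone. Let $X=\mathbb R^2$ and let $C_+,C_-$ be discs externally tangent at $0$. The system $\{\frac1nB_X:n\ge1\}$ is linearly regular, whereas $\{C_\pm+\frac1nB_X:n\ge1\}$ is not. Yet in both cases $A=\{0\}$ and all the cones $T(A_i,0)$ equal $X$.
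\end{rem}

In finite dimensions, acuteness in statements (iii)--(v) of Theorem \ref{main} can be replaced by a single global condition.

\begin{them}\label{finite}
Let $\dim X<\infty$. Then the system is linearly regular if and only if it has a tangential representation and $\sup_{x\in A}\gamma(x)<+\infty$.
\end{them}
\begin{proof}
{\bf Necessity.} This follows from Lemma \ref{nec} and Proposition \ref{compare}(a).

{\bf Sufficiency.} Take $\gamma>0$ with $\gamma(\cdot)\le\gamma$ on $A$. After a translation, $0$ is a relative interior point of $A$. Let $L:={\rm span}\,A$ and choose $r>0$ with $L\cap rB_X\subset A$. Let $\sigma$ be the support function of $A$ and $P:=\bigcup_{x\in A}M(x)$. If $x^*\in M(x)$, then $x^*\in N(A,x)$, so $\sigma(x^*)=\langle x^*,x\rangle$. Hence the tangential representation reads
\begin{equation}\label{repr}
A=\{y\in X:\langle x^*,y\rangle\le\sigma(x^*)\ \ \forall x^*\in P\}.
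\end{equation}
Property $(G_{1/\gamma})$ and the equality $S(x)=\partial f(x)$ give
\begin{equation}\label{minor}
\langle x^*,y\rangle-\sigma(x^*)\le\gamma\|x^*\|f(y)\quad\forall x^*\in P,\ y\in X.
\end{equation}
Let $x^*\in M(0)$ and $x\in A$. Since $M(0)\subset N(A,0)=L^\perp$, \eqref{minor} shows that $\langle x^*,y-x\rangle\le\gamma\|x^*\|f(y)$ for all $y$. Thus $x^*\le\gamma\|x^*\|\tau(x,\cdot)$ and $x^*\in M(x)$. Consequently
\begin{equation}\label{add}
P+M(0)\subset P.
\end{equation}

We claim that $D(0)=L$. Since $L=T(A,0)\subset D(0)$, it suffices to show that $Z:={\rm span}\,D(0)$ equals $L$. If not, choose $h\notin L$ in the interior of $D(0)$ relative to $Z$. As $h/n\notin A$, \eqref{repr} provides $x_n^*\in P$ with
\[
\langle x_n^*,h\rangle>n\sigma(x_n^*)\ge0.
\]
These inequalities depend only on $x_n^*|_Z$, and $Z^\perp\subset M(0)$. By \eqref{add}, we may replace $x_n^*$ by a norm-preserving extension of $x_n^*|_Z$ and normalize it, so that $\|x_n^*\|=\|x_n^*|_Z\|=1$. Then $\sigma(x_n^*)\to0$. A cluster point $x^*$ of $(x_n^*)$ satisfies $\|x^*|_Z\|=1$, $\langle x^*,h\rangle\ge0$ and, by \eqref{minor}, $x^*\le\gamma f$. The last inequality implies that $x^*\le0$ on $D(0)$. So $x^*$ attains its maximum over $D(0)$ at the relative interior point $h$, and hence vanishes on $Z$. This contradiction proves the claim.

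Thus $M(0)=L^\perp$. For $x^*\in P$, a norm-preserving extension of $x^*|_L$ belongs to $P$ by \eqref{add}, and its norm is at most $\sigma(x^*)/r$. Applying \eqref{minor} to this extension, we get
\[
\langle x^*,y\rangle\le\big(1+\gamma f(y)/r\big)\sigma(x^*)\quad\forall y\in L.
\]
By \eqref{repr}, $y/(1+\gamma f(y)/r)\in A$, and therefore $d(y,A)\le\gamma\|y\|f(y)/r$ for $y\in L$.

Now let $y\in X$ and let $y'$ be a nearest point to $y$ in $L$. Then $\|y'\|\le2\|y\|$ and
$\|y-y'\|=d(y,D(0))\le\gamma\tau(0,y)\le\gamma f(y)$, so $f(y')\le(1+\gamma)f(y)$. It follows that
\[
d(y,A)\le\Big(\gamma+\frac{2\gamma(1+\gamma)\|y\|}{r}\Big)f(y).
\]
The system is therefore boundedly linearly regular. It is acute by Lemma \ref{nec} and Proposition \ref{compare}(a), and Theorem \ref{main} applies.
\end{proof}

Our last theorem shows that the classes of spaces in Theorem \ref{main}, Proposition \ref{compare}(b) and Theorem \ref{finite} cannot be enlarged. For a pair of sets in an incomplete space, we take \eqref{usual} as the definition of $\tau$, $D$ and $M$. We use three known results. By James' theorem, every nonreflexive Banach space carries a continuous linear functional that does not attain its norm. By Mazur's theorem, every infinite-dimensional Banach space contains a basic sequence (see \cite{M} for both). By Fonf's theorem \cite{F}, every incomplete separable normed space contains a bounded closed convex set $C$ with more than one point such that each continuous linear functional attaining its supremum on $C$ is constant on $C$.

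\begin{them}\label{spaces}
Consider systems of closed convex sets in $X$ with nonempty intersection $A$ and with $\sup_{x\in A}\gamma(x)<+\infty$.

{\rm(a)} A normed space $X$ is complete if and only if every such pair of sets that is acute is linearly regular. The same holds with the CHIP in place of acuteness.

{\rm(b)} A Banach space $X$ is reflexive if and only if every such system that is primally acute is linearly regular. It suffices to consider pairs of sets.

{\rm(c)} A Banach space $X$ is finite-dimensional if and only if every such system that has a tangential representation is linearly regular. It suffices to consider compact systems with a countable metric index set.
\end{them}
\begin{proof}
The ``only if'' parts follow from Theorem \ref{main}, Proposition \ref{compare} and Theorem \ref{finite}. We construct counterexamples in all the other spaces.

The following construction serves for (a) and (b). Let $Y$ be a proper closed subspace of $X$, let $e\in X\setminus Y$, and let $C$ be a nonempty proper closed convex subset of $Y$. Put
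\begin{equation}\label{pair}
A_1:=\{y+te:y\in Y,\ t\ge d(y,C)^2\},\qquad A_2:=Y.
\end{equation}
These sets are closed and convex, and $A=C$. For $x\in C$, $y\in Y$ and $s>0$ we have $x+sy+s^2\|y\|^2e\in A_1$, so $T(A_1,x)\supset Y=T(A_2,x)$. Hence $D(x)=Y$ and $\gamma(x)\le1$. On the other hand, $f(y)\le\|e\|\,d(y,C)^2$ for $y\in Y$, and $d(\cdot,C)$ takes arbitrarily small positive values on $Y$. So the pair \eqref{pair} is not linearly regular.

(a) Let $X$ be incomplete. The closed span of a nonconvergent Cauchy sequence is separable and incomplete, and so is any closed hyperplane $Y_0$ of this span. Take $C\subset Y_0$ from Fonf's theorem, translate it so that $0\in C$, and let $Y$ be its closed span. Then $Y\ne X$, and $C\ne Y$ because $C$ is bounded and $Y\ne\{0\}$. For every $x\in C$ we have $N(C,x)=Y^\perp$, that is, $T(C,x)=Y$. Thus the pair \eqref{pair} has the CHIP, and in particular it is acute.

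(b) Let $X$ be nonreflexive and let $Y$ be a closed hyperplane through $0$. Then $Y$ is nonreflexive, so some unit functional $y^*\in Y^*$ does not attain its norm. Let $C:=\ker y^*$. For $x\in C$ and $h\in Y\setminus\{0\}$,
\[
d(h,T(C,x))=d(h,C)=|\langle y^*,h\rangle|<\|h\|.
\]
Thus the pair \eqref{pair} is primally acute.

(c) Let $X$ be infinite-dimensional. Take a normalized basic sequence $(e_n)$ with closed span $Y$ and coefficient functionals $e_n^*\in Y^*$. Note that $\langle e_n^*,y\rangle\to0$ for each $y\in Y$. Let $(\delta_n)$ be the unit vector basis of $\ell_2$. For $\zeta\in\ell_2$ and finitely supported $\xi\in\ell_2$, put
\[
J\zeta:=\sum_n2^{-n}\zeta_ne_n\in Y,\qquad u(\xi):=\sum_n2^n\xi_ne_n^*\in Y^*.
\]
Then $\langle u(\xi),J\zeta\rangle$ is the inner product of $\xi$ and $\zeta$.

Let $Q$ be a countable set of finitely supported unit vectors of $\ell_2$ that contains, for every $n$, a dense subset of the unit sphere of ${\rm span}\{\delta_1,\dots,\delta_n\}$. Let $(q_k)$ be a sequence in $Q$ in which every element of $Q$ occurs infinitely often. Put $s_k:=1/(k+1)$ and $c_k:=(1-s_k^2)^{1/2}$. Choose $m_1<m_2<\cdots$ such that $m_k$ exceeds every index in the support of $q_k$ and $s_k2^{m_k}\ge k\|u(q_k)\|$. The vectors
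\[
\xi_k^\pm:=c_kq_k\pm s_k\delta_{m_k}
\]
are pairwise distinct unit vectors, and none of them equals $\delta_1$. Define
\[
A_k^\pm:=\{y\in Y:\langle u(\xi_k^\pm),y\rangle\le1\},\qquad A_\infty:=Y,
\]
and index these sets by the one-point compactification of $\mathbb N\times\{+,-\}$. Evaluation at $e_{m_k}$ shows that $\|u(\xi_k^\pm)\|\ge s_k2^{m_k}$. Hence, for $y\in Y$,
\[
d(y,A_k^\pm)\le\frac{|\langle u(\xi_k^\pm),y\rangle|}{s_k2^{m_k}}\le\frac{\|y\|}{k}+|\langle e_{m_k}^*,y\rangle|\longrightarrow0.
\]
So the system is compact and \eqref{usual} applies.

We have $A=J(B_{\ell_2})$. Indeed, ``$\supset$'' follows from the Cauchy--Schwarz inequality. If $y\in A$, then averaging the two constraints with index $k$ gives $c_k\langle u(q_k),y\rangle\le1$. Since $c_k\to1$, it follows that $\langle u(q),y\rangle\le1$ for all $q\in Q$. Hence $\zeta:=(2^n\langle e_n^*,y\rangle)_n$ belongs to $B_{\ell_2}$, and $y=J\zeta$.

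At $x=J\zeta\in A$, the constraint defining $A_k^\pm$ is active if and only if $\zeta=\xi_k^\pm$. Thus all the cones $T(A_i,x)$ equal $Y$, with at most one exception, which is a half-space of $Y$. Therefore $\tau(x,\cdot)=d(\cdot,D(x))$ and $\gamma(x)\le1$. Moreover, $x+D(x)=A_k^\pm$ for $x=J\xi_k^\pm$, so the system has a tangential representation. Finally, at $x=J\delta_1$ we have $D(x)=Y$, while $T(A,x)\ne Y$ because $e_1^*$ attains its maximum over $A$ at $x$. By Lemma \ref{nec}, the system is not linearly regular.
\end{proof}

\end{document}
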